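\documentclass[preprint,12pt]{elsarticle}
\usepackage{amssymb,amsmath,amsthm,geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{remark*}{Remark}
\newtheorem*{example*}{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\indi}{\mathbf{1}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
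\newcommand{\bD}{\mathbf{D}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\V}{\mathsf{V}}
\newcommand{\tG}{\widetilde{G}}
\newcommand{\tm}{\widetilde{m}}
\newcommand{\tz}{\widetilde{z}}
\newcommand{\tE}{\widetilde{E}}
\newcommand{\mx}[1]{\|#1\|_{\max}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\begin{frontmatter}
\title{Lower bounds for the rate of convergence of the spectral measure of random Helson matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Qiu and Zhen proved the semi-circular law for random Helson matrices. We bound from below the error in this law, for entries with mean $0$, variance $1$ and finite moments of all orders.

With probability tending to $1$, the Kolmogorov distance is at least $(\sqrt2/\pi-o(1))(\log n)/n$. On average over $E$ in any bulk interval, the number of eigenvalues below $E$ has variance at least $(1+3\Var(X^2)E^2\rho(E)^2-o(1))\pi^{-2}\log n$, where $X$ is an entry and $\rho$ is the semi-circular density. This exceeds the value for the Gaussian orthogonal ensemble unless $X=\pm1$. For a smooth compactly supported test function we find the limit law of the error. Its order is exactly $\sqrt{\log n}/n$, against $1/n$ for Wigner matrices, when $\Var(X^2)$ and the second Chebyshev coefficient are nonzero. Otherwise $n$ times the error has a Gaussian limit, whose mean and variance involve values of the Riemann zeta function.
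\end{abstract}
\end{frontmatter}

\section{Introduction}

A Helson matrix is a matrix whose $(x,y)$ entry depends only on the product $xy$ \cite{Helson}. Replacing the product by the sum gives a Hankel matrix, and random Hankel matrices have a limiting spectral measure with unbounded support \cite{BDJ}. Qiu and Zhen \cite{QZ} showed that the multiplicative model behaves differently. If the entries have variance $1$ and a finite moment of some order above $2$, its spectral measure converges almost surely to the semi-circular law, as for Wigner matrices. Their theorem comes without a rate.

For real Wigner matrices with light-tailed entries, the error in the semi-circular law is known precisely. Against a smooth test function it has order $1/n$ \cite{BY,LP}. The number of eigenvalues below a bulk energy is asymptotically Gaussian with variance $\pi^{-2}\log n$, whatever the law of the entries \cite{Gus,OR,LS}. The largest deviation of this number in the bulk is asymptotic to $(\sqrt2/\pi)\log n$ \cite{BLZ}; see \cite{CFLW} for unitary ensembles.

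We ask how far the theorem of Qiu and Zhen can be improved in each of these three senses. Their proof uses that the equation $xu=yv$ has $o(n^3)$ solutions in $\{1,\dots,n\}^4$. The true order is $n^2\log n$. This logarithm has the same size as the one in the variance of the eigenvalue count, and we shall see that it changes the leading terms.

\subsection{Statement of the main results}

Throughout the paper, $X$ is a real random variable with
\begin{equation}\label{ass}
\E[X]=0,\qquad \E[X^2]=1,\qquad \E[|X|^p]<\infty\ \text{ for all } p\ge1 .
\end{equation}
Let $X_1,X_2,\dots$ be independent copies of $X$, let $[n]=\{1,\dots,n\}$, and put
\[
H_n=[X_{x\cdot y}]_{x,y\in[n]},\qquad W=H_n/\sqrt n .
\]
The semi-circular law $\gamma_{sc}$ has density $\rho(E)=\sqrt{4-E^2}/(2\pi)$ on $[-2,2]$. We measure the error by
\[
L_n(f)=\Tr f(W)-n\int f\,d\gamma_{sc},\qquad D_n(E)=L_n(\indi_{(-\infty,E]}).
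\]
Thus $n^{-1}\sup_E|D_n(E)|$ is the Kolmogorov distance from the spectral measure of $W$ to $\gamma_{sc}$.

\begin{theorem}\label{thm-kol}
Assume \eqref{ass}. For every interval $J\subset(-2,2)$ of positive length and every $\delta>0$,
\[
\lim_{n\to\infty}\PP\Big[\sup_{E\in J}D_n(E)\ge\Big(\frac{\sqrt2}{\pi}-\delta\Big)\log n\Big]=1 .
\]
\end{theorem}

The constant here is the one attained by Wigner matrices. In mean square, the error is strictly larger than for the Gaussian orthogonal ensemble as soon as $X^2$ is not constant.

\begin{theorem}\label{thm-var}
Assume \eqref{ass}. For every interval $J\subset(-2,2)$,
\[
\liminf_{n\to\infty}\frac{\pi^2}{\log n}\int_J\Var(D_n(E))\,dE\ \ge\ \int_J\big(1+3\Var(X^2)\,E^2\rho(E)^2\big)\,dE .
\]
\end{theorem}

The result for smooth functions needs more notation. Put
\[
\tau(s)=\frac{2\zeta(s-1)}{\zeta(s)}-1,\qquad
\cE_n=\frac{\#\{(x,u,y,v)\in[n]^4: xu=yv\}}{n^2}=\frac{12}{\pi^2}\log n+O(1),
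\]
where the asymptotic formula is recalled in Lemma~\ref{lem-quad}. For $j\ge1$ define
\[
v_j=\begin{cases}1,& j=1,\\ \Var(X^2)\,\cE_n,& j=2,\\ 2j,& j=3,5,7,\dots,\\ 2j\,\tau(j),& j=4,6,8,\dots,\end{cases}
\qquad
\mu_j=\begin{cases}0,& j\text{ odd or }j=2,\\ \E[X^4]-2,& j=4,\\ \tau(j/2),& j=6,10,14,\dots,\\ 1,& j=8,12,16,\dots\end{cases}
\]
With the Chebyshev coefficients $c_j(f)=\frac1\pi\int_0^\pi f(2\cos t)\cos(jt)\,dt$, set
\[
\M(f)=\sum_{j\ge1}\mu_jc_j(f),\qquad \V_n(f,g)=\sum_{j\ge1}v_jc_j(f)c_j(g),\qquad \V_n(f)=\V_n(f,f).
\]

\begin{theorem}\label{thm-clt}
Assume \eqref{ass} and let $f\in C_c^\infty(\R)$ be real. Uniformly for $s$ in bounded subsets of $\R$,
\begin{equation}\label{charfun}
\E\big[e^{\ii sL_n(f)}\big]=\exp\big(\ii s\M(f)-\tfrac12s^2\V_n(f)\big)+O(n^{-1/10}).
\end{equation}
In particular:
\begin{enumerate}
\item[(i)] if $\Var(X^2)c_2(f)\ne0$, then $L_n(f)/\sqrt{\log n}$ converges in law to the centered Gaussian of variance $12\pi^{-2}\Var(X^2)c_2(f)^2$;
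\item[(ii)] otherwise $L_n(f)$ converges in law to the Gaussian of mean $\M(f)$ and variance $\sum_{j\ne2}v_jc_j(f)^2$.
\end{enumerate}
\end{theorem}

Replacing $\cE_n$ by $2$ and $\tau$ by $1$ gives the known formulas for symmetric matrices with i.i.d.\ entries on and above the diagonal.

\begin{remark*}
In case (i), $\limsup_n|L_n(f)|/\sqrt{\log n}=\infty$ almost surely. Indeed, this upper limit exceeds any constant with positive probability. It is also a tail variable, because changing $X_1,\dots,X_k$ is a perturbation of rank at most $k$. So if $X^2$ is not constant, the almost sure convergence in \cite{QZ} does not hold at rate $O(\sqrt{\log n}/n)$ in the bounded Lipschitz metric.
\end{remark*}

\subsection{Outline of the proofs}

\begin{itemize}
\item {\bf Step 1. The covariance operator (\S\ref{sec-comb}).} The covariance of $W$ acts on a matrix by averaging its entries along the rays $x/y=\text{const}$. A ray whose slope has height $h$ carries weight about $1/h$. Summing powers of these weights produces $\tau$, and the pole of $\tau$ at $2$ corresponds to the logarithm in $\cE_n$.

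\item {\bf Step 2. Size of the resolvent entries (Proposition~\ref{prop-local}).} We bound the entries of $G=(W-z)^{-1}$ for $\im z$ as small as $n^{-1+\varepsilon}$.

\item {\bf Step 3. Correlations between entries (Lemma~\ref{lem-four}).} The loop equation contains the sum of $G_{xu}G_{yv}$ over $xu=yv$. Step 2 is too weak for this sum, whose nontrivial terms contribute to the answer. We derive a linear system for the expectations of these products, show that it is a contraction, and solve it.

\item {\bf Step 4. Gaussian behavior (Propositions~\ref{prop-stein} and~\ref{prop-exp}).} We obtain an approximate Gaussian integration by parts formula, which gives Theorem~\ref{thm-clt}. From it we compute exponential moments of $D_n$ smoothed at scale $n^{-1+\varepsilon}$. Smoothing can only decrease a supremum or an integrated variance, and this leads to Theorems~\ref{thm-kol} and~\ref{thm-var}.
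\end{itemize}

\subsection{Discussion on the assumptions and on earlier work}

\begin{itemize}
\item {\bf 1. The assumption \eqref{ass}.} It is stronger than the assumption of \cite{QZ}. It holds for all normalized bounded or Gaussian variables, so the lower bounds constrain every quantitative form of that theorem. Centering is a rank one perturbation and changes $D_n$ by at most $1$.

\item {\bf 2. Upper bounds.} Theorem~\ref{thm-clt} is two-sided. We expect Theorems~\ref{thm-kol} and~\ref{thm-var} to be sharp too, but we do not prove matching upper bounds. These would need precise estimates below the scale $n^{-1+\varepsilon}$.

\item {\bf 3. Matrices with dependent entries.} The closest earlier result on fluctuations is that of Schenker and Schulz-Baldes \cite{SSB}. For entries that fall into small dependence classes, they show that traces of polynomials are asymptotically Gaussian and are decorrelated by the Chebyshev basis, with variances given by combinatorial sums. For polynomials, our $v_j$ should be regarded as an evaluation of such sums. Fixed polynomials do not see the small scales responsible for Theorem~\ref{thm-kol} and for the first term in Theorem~\ref{thm-var}. The general comparison theorems of \cite{BBH,BH} and the local laws for correlated matrices of \cite{EKS} bound errors from above.

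\item {\bf 4. Methods.} Step 2 adapts the cumulant method of \cite{KKP,HKR,EKS}, and we include it to keep the paper self-contained. Deriving central limit theorems from the loop equation follows \cite{LP,HK,LS}. The last part of the proof of Theorem~\ref{thm-kol} is the truncated second moment method for logarithmically correlated fields \cite{Kistler,Ber}. The arguments specific to Helson matrices are in Steps 1 and 3.
\end{itemize}

\section{Preliminaries}

For an $n\times n$ matrix $M$ we write $\av M=n^{-1}\Tr M$, $\mx M=\max_{x,y}|M_{xy}|$, and $\|M\|$ for the operator norm. Constants may depend on the law of $X$ and on all fixed parameters.

\subsection{Stochastic domination}
We write $U\prec V$, or $U=O_\prec(V)$, if for all $\delta,D>0$ we have $\PP[|U|>n^\delta V]\le n^{-D}$ for large $n$, uniformly in the parameters. For matrices, $O_\prec$ is meant entrywise. We use three standard facts (see \cite{BK}).

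First, such bounds hold simultaneously for polynomially many parameters. By a net argument they hold simultaneously in the spectral parameter, since our quantities have polynomially bounded Lipschitz constants.

Second, if $U\prec V$, $V\ge n^{-C}$ and $\E[|U|^2]\le n^C$, then $\E[|U|]\le n^{o(1)}\E[V]$. The crude second moment bound will always follow from $\|(W-z)^{-1}\|\le|\im z|^{-1}$.

Third, let $a\ge n^{-C}$ be deterministic. By the inequalities of Young and Markov, $U\prec a$ provided that for every fixed $p$
\begin{equation}\label{young}
\E[|U|^{2p}]\le n^{o(1)}\sum_{l=0}^{2p-1}a^{l+1}\,\E[|U|^{2p-1-l}].
\end{equation}

\subsection{Resolvents}
For $z\notin\R$ put $R_z(x)=(x-z)^{-1}$, $G=R_z(W)$ and $m=m(z)=\int R_z\,d\gamma_{sc}$. The matrix $G$ is symmetric and satisfies Ward's identity $\sum_s|G_{sy}|^2=\im G_{yy}/\im z$. We have $1+zm+m^2=0$, and
\begin{equation}\label{m-bounds}
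\begin{gathered}
|m|\le\min\{1,|\im z|^{-1}\},\qquad 1-|m|\ge c\min\{1,|\im z|\},\\
|1-m^2|\ge c\min\{1,|z-2|,|z+2|\}.
\end{gathered}
\end{equation}
The factorization $2\cos t-z=m^{-1}(1+me^{\ii t})(1+me^{-\ii t})$ gives, for $j\ge1$,
\begin{equation}\label{cheb}
c_j(R_z)=\frac{m}{1-m^2}(-m)^j,\qquad c_j(\log(\cdot-z))=-\frac{(-m)^j}{j}.
\end{equation}

Call a complex measure $\omega$ on $\mathbb C\setminus\R$ \emph{symmetric} if $\omega(\overline B)=\overline{\omega(B)}$ for all Borel sets $B$, the bars denoting complex conjugation. The Helffer--Sj\"ostrand formula \cite{BK} states that, given a real $f\in C_c^\infty(\R)$ and $N\ge1$, we can write
\begin{equation}\label{HS}
f=\int R_z\,\omega(dz),
\end{equation}
where $\omega$ is symmetric, has bounded support, and has density $O(|\im z|^N)$.

\subsection{The cumulant expansion}
Let $\kappa_j$ be the cumulants of $X$, so that $\kappa_2=1$ and $\kappa_4=\Var(X^2)-2$. Let $w=X/\sqrt n$. For a smooth function $\Phi$ with bounded derivatives and any $j_0\ge1$,
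\begin{equation}\label{cumulant}
\begin{split}
\E[w\Phi(w)]={}&\sum_{j=1}^{j_0}\frac{\kappa_{j+1}}{j!\,n^{(j+1)/2}}\E[\Phi^{(j)}(w)]\\
&+O\Big(n^{-(j_0+2)/2}\,\E\Big[(1+|X|)^{j_0+2}\sup_{0\le t\le1}|\Phi^{(j_0+1)}(tw)|\Big]\Big).
\end{split}
\end{equation}
Indeed, the formula is exact for polynomials of degree at most $j_0$, and Taylor's theorem at $0$ gives the general case \cite{KKP,LP}.

\section{Some combinatorics of the multiplication table}\label{sec-comb}

\subsection{The covariance operator}
For $1\le k\le n^2$ let $A_k=[\indi_{xy=k}]_{x,y\in[n]}$ and $w_k=X_k/\sqrt n$, so that $W=\sum_kw_kA_k$. Let $r_k$ be the number of nonzero entries of $A_k$. The divisor bound \cite[Theorem 13.12]{Apostol} gives
\[
r_*:=\max_kr_k\le n^{o(1)} .
\]
Each $A_k$ is a symmetric partial permutation matrix. Hence $A_k^2$ is diagonal with trace $r_k$, and $A_k^3=A_k$. Also $\Tr A_k=0$ unless $k$ is a square. Define
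\[
\cS[M]=\frac1n\sum_kA_kMA_k,\qquad\text{that is,}\qquad \cS[M]_{xy}=\frac1n\sum_{u,v:\ xu=yv}M_{uv}.
\]
Then $\cS[I]=I$, $\cS[M]_{xx}=\av M$ and $\Tr(\cS[M]N)=\Tr(M\cS[N])$. Each entry of $\cS[M]$ equals $\av{MP}$ for a partial permutation matrix $P$ that does not depend on $M$.

The \emph{height} of a reduced fraction $a/c$ is $h=\max\{a,c\}$. If $x/y=a/c$, the solutions of $xu=yv$ are $(u,v)=(ct,at)$. Therefore
\begin{equation}\label{lambda}
\lambda(x,y):=\frac{\#\{(u,v)\in[n]^2:xu=yv\}}n=\frac{\lfloor n/h\rfloor}n\le\frac1h,
\qquad \sum_y\lambda(x,y)=\frac1n\sum_ur_{xu}\le r_* .
\end{equation}

\begin{lemma}\label{lem-S}
For all matrices $M,N$ and all $|\theta|<1$,
\begin{gather*}
\mx{\cS[M]N}\le r_*\mx M\mx N,\qquad \|\cS[M]\|\le r_*\mx M,\\
\mx M\le\frac4{|1-\theta|}\mx{M-\theta\cS[M]}.
\end{gather*}
\end{lemma}

\begin{proof}
We have $|\cS[M]_{xy}|\le\lambda(x,y)\mx M$, so \eqref{lambda} and Schur's test give the first two bounds. Now put $N=M-\theta\cS[M]$. If $x\ne y$, then $\cS[M]_{xy}$ involves only off-diagonal entries of $M$, with total weight at most $1/2$. So these entries are at most $2\mx N$ in modulus. On the diagonal, $M_{xx}=N_{xx}+\theta\av M$ and $\av M=\av N/(1-\theta)$.
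\end{proof}

\subsection{The solutions of $xu=yv$}
Let $\cQ=\{(x,u,y,v)\in[n]^4:xu=yv\}$, so that $n^2\cE_n=\#\cQ=\sum_kr_k^2$. Let $\cQ^*$ consist of the solutions with four distinct coordinates. A solution outside $\cQ^*$ is either \emph{trivial}, meaning $(y,v)=(x,u)$ or $(y,v)=(u,x)$, or is one of the at most $2nr_*$ solutions with $x=u$ or $y=v$. Note also that four distinct positive numbers satisfy at most one of
\begin{equation}\label{three}
xu=yv,\qquad xv=yu,\qquad xy=uv .
\end{equation}
The first formula below is classical \cite{ACZ}.

\begin{lemma}\label{lem-quad}
We have $\cE_n=12\pi^{-2}\log n+O(1)$ and $n^{-2}\#\cQ^*=\cE_n-2+O(n^{-1/2})$. Uniformly in $j\ge1$,
\[
\frac1{n^2}\sum_{\cQ^*}\lambda(x,y)^j=\frac1{n^2}\sum_{\cQ^*}\lambda(x,v)^j=\tau(j+2)-1+O(j2^{-j}n^{-1/2}).
\]
\end{lemma}

\begin{proof}
There are $2\varphi(h)$ positive rationals of height $h\ge2$, where $\varphi$ is Euler's function. Each is the value of $x/y$ for $\lfloor n/h\rfloor^2$ elements of $\cQ$. So for $j\ge0$,
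\[
\frac1{n^2}\sum_{\cQ,\ x\ne y}\lambda(x,y)^j=2\sum_{h\ge2}\varphi(h)\Big(\frac{\lfloor n/h\rfloor}n\Big)^{j+2}.
\]
For $j=0$ use $\sum_{h\le n}\varphi(h)h^{-2}=6\pi^{-2}\log n+O(1)$. The second formula follows from the description of $\cQ\setminus\cQ^*$.

Let $j\ge1$. By \eqref{lambda}, the solutions outside $\cQ^*$ contribute $O(2^{-j}r_*/n)$ to the left side. Replacing $\lfloor n/h\rfloor/n$ by $1/h$ on the right costs $O(j2^{-j}n^{-1}\log n)$. Finally, $\sum_{h\ge1}\varphi(h)h^{-s}=\zeta(s-1)/\zeta(s)$, and $\cQ^*$ is invariant under $y\leftrightarrow v$.
\end{proof}

\section{Proofs of the theorems}

\subsection{Size of the resolvent entries}
Fix $\varepsilon\in(0,1)$ and $K\ge2$. Put $b=n^{\varepsilon/50}$ and
\begin{gather*}
\bD_K=\big\{z:\ |\re z|\le K,\ \ K^{-1}n^{-1+\varepsilon}\le|\im z|\le Kn^2,\ \ |z\pm2|\ge(Kb)^{-1}\big\},\\
\psi(\eta)=(n\min\{\eta,1\})^{-1/2},\qquad \Psi(\eta)=b\,\psi(\eta).
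\end{gather*}
In this subsection $\psi$ and $\Psi$ are evaluated at $|\im z|$. On $\bD_K$,
\begin{equation}\label{sizes}
n^{-1/2}\le\psi\le\Psi\le Cb^{-24},\qquad |1-m^2|^{-1}\le Cb .
\end{equation}
Let $\partial_k=\partial/\partial w_k$, so that $\partial_k^aG=(-1)^aa!\,(GA_k)^aG$. Define
\[
\Delta=G-mI,\qquad \Pi=WG+\cS[G]G=I+zG+\cS[G]G .
\]
The equation for $m$ gives
\begin{equation}\label{dyson}
\Delta-m^2\cS[\Delta]=m\cS[\Delta]\Delta-m\Pi .
\end{equation}

Note that $\Pi=\sum_k(w_k-n^{-1}\partial_k)(A_kG)$. Hence, for a deterministic matrix $B$ and a smooth function $\Xi$ of the $w_k$, formula \eqref{cumulant} yields
\begin{equation}\label{ibp}
\begin{split}
\E[\Tr(\Pi B)\,\Xi]={}&\frac1n\sum_k\E[\Tr(A_kGB)\,\partial_k\Xi]\\
&+\sum_{j=2}^{j_0}\frac{\kappa_{j+1}}{j!\,n^{(j+1)/2}}\sum_k\E\big[\partial_k^j\big(\Tr(A_kGB)\,\Xi\big)\big]+\text{remainder}.
\end{split}
\end{equation}
We call the first sum the term of order $1$, and the others the terms of order $j$. When $\Tr(\Pi B)=\Pi_{xy}$, only the $n$ values $k=xs$ occur, and $\Tr(A_kGB)=G_{sy}$.

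The remainder involves the resolvent $G^t$ obtained on replacing one $w_k$ by $tw_k$. The resolvent identity gives
\[
\mx{G^t}\le\mx G+r_*|w_k|\mx G\mx{G^t}.
\]
So a bound $\mx G\prec\Gamma\le b$ holds also for $\sup_t\mx{G^t}$. In the next two proofs each derivative costs at most a factor $\Gamma$. The remainder is then smaller than any given power of $n$ once $j_0$ is large, and we omit it.

\begin{lemma}\label{lem-Pi}
Let $1\le\Gamma\le b$. If $\mx G\prec\Gamma$ on a subset of $\bD_K$, then $\mx\Pi\prec\Gamma^6\psi$ on that subset.
\end{lemma}

\begin{proof}
Since $\mx{zG}\prec\Gamma$, Lemma~\ref{lem-S} gives $\partial_k^aG=O_\prec(\Gamma^{a+1})$ and $\partial_k^a\Pi=O_\prec(\Gamma^{a+2})$ for $a\ge0$. We show that, for deterministic $\phi\ge\psi$,
\begin{equation}\label{improve}
\mx\Pi\prec\phi\quad\Longrightarrow\quad\mx\Pi\prec\Gamma^3\sqrt{\psi\phi}.
\end{equation}
Iterating from $\phi=\Gamma^2$ then proves the lemma.

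By Ward's identity, the quadratic mean of $G_{sy}$ over $s\in[n]$ is $O_\prec(\Gamma\psi)$. Next, $\partial_k\Pi=(I-\Pi)A_kG-\cS[GA_kG]G$, and
\[
|(\cS[GA_kG]G)_{xy}|\le\frac1n\sum_u\sum_{tv=xu}\sum_{pq=k}|G_{up}G_{qv}G_{ty}|\prec\Gamma^3\psi .
\]
So $\partial_{xs}\Pi_{xy}=G_{sy}+O_\prec(\Gamma^3\phi)$, and its quadratic mean over $s$ is $O_\prec(\Gamma^3\phi)$.

Apply \eqref{ibp} to $\Pi_{xy}$ with $\Xi=\Pi_{xy}^{p-1}\overline\Pi_{xy}^{\,p}$. Consider a term of order $j$ in which exactly $l$ factors of $\Xi$ are differentiated. Inside the expectation it is bounded by $|\Pi_{xy}|^{2p-1-l}$ times a coefficient $O_\prec(n^{-(j-1)/2}\Gamma^{j+2l+1})$. We gain a factor $\psi$ if $G_{sy}$ is not differentiated, and a factor $\phi$ if some factor of $\Xi$ is differentiated exactly once. By the Cauchy--Schwarz inequality the two gains can be combined. There are three cases.
\begin{itemize}
\item If $l=j$, both gains apply, and the coefficient is $O_\prec(\Gamma^{3l+1}\psi^l\phi)$.
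\item If $l=j-1\ge1$, at least one applies, and the coefficient is $O_\prec(\Gamma^{3l+2}\psi^l\phi)$.
\item If $l\le j-2$, the coefficient is $O_\prec(\Gamma^{3l+3}\psi^{l+1})$, because $\Gamma\le\sqrt n$.
\end{itemize}
The case $(j,l)=(1,0)$ does not occur in \eqref{ibp}. Thus \eqref{young} holds with $a=\Gamma^3\sqrt{\psi\phi}$, which proves \eqref{improve}.
\end{proof}

\begin{proposition}\label{prop-local}
On $\bD_K$ we have $\mx\Delta\prec\Psi$ and $\mx{\cS[\Delta]}\prec\Psi^{4/3}$.
\end{proposition}

\begin{proof}
We may assume $\im z>0$. By \eqref{dyson} and Lemma~\ref{lem-S},
\[
\mx\Delta\le Cb\,(r_*\mx\Delta^2+\mx\Pi).
\]
Hence $\mx\Delta\le(2Cbr_*)^{-1}$ implies $\mx\Delta\le2Cb\mx\Pi$.

Suppose that $\mx G\prec b$ on $\bD_K\cap\{\im z\ge b^{-i}\}$, as is trivially true for $i=0$. On this set $b\mx\Pi\prec b^7\psi\le Cb^{-18}$ by Lemma~\ref{lem-Pi}, which is far below the threshold $(2Cbr_*)^{-1}$. At $\im z=Kn^2$ we have $\mx\Delta\le n^{-2}$. By continuity along vertical lines, $\mx\Delta\prec b^7\psi$ on the whole set. So $\mx G\prec1$ there, and a second application of Lemma~\ref{lem-Pi} gives $\mx\Delta\prec\Psi$.

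Ward's identity gives $\mx{G^2}\le\mx G/\im z$. Hence $\eta\mapsto\eta\mx{G(E+\ii\eta)}$ is nondecreasing, and the supposition holds for $i+1$. After boundedly many steps we obtain the first bound. It implies, for fixed $a\ge0$,
\begin{equation}\label{derivs}
\partial_k^aG=(-1)^aa!\,m^{a+1}A_k^a+O_\prec(\Psi).
\end{equation}

For the second bound, let $P$ be a partial permutation matrix and let
\[
U=\av{\Pi P}=\av P+z\av{GP}+\av{\cS[G]GP}.
\]
For $a\ge1$, the matrix $\partial_k^aG$ is a combination of at most $r_*^a$ matrices $Ge_pe_q^{T}G$ with coefficients $O_\prec(1)$. By Ward's identity, $\av{B\,\partial_k^aG}\prec\|B\|/(n\im z)$ for any, possibly random, matrix $B$. By the symmetry of $\cS$, each term of $\partial_k^aU$ has this form with $B=zP$, $B=P\cS[\partial_k^{a'}G]$ or $B=\cS[GP]$. Lemma~\ref{lem-S} therefore gives $\partial_k^aU\prec\Psi^2$.

Apply \eqref{ibp} to $U$ with $\Xi=U^{p-1}\overline U^{\,p}$. Since $\partial_k^a\Tr(A_kGP)\prec1$, a term of order $j$ with $l$ differentiated factors has coefficient $O_\prec(n^{-(j-1)/2}\Psi^{2l})$. For $a\in\{0,2\}$, formula \eqref{derivs} gives $\partial_k^a\Tr(A_kGP)\prec\Psi+\Tr(A_kP)$, and $\sum_k\Tr(A_kP)\le n$. So the cases $(j,l)=(1,1)$ and $(2,0)$ gain a further factor $\Psi$. Every coefficient is thus $O_\prec(\Psi^{3(l+1)/2})$, and \eqref{young} gives $U\prec\Psi^{3/2}$.

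It follows that $\mx{\cS[\Pi]}\prec\Psi^{3/2}$. Applying $\cS$ to \eqref{dyson} and using Lemma~\ref{lem-S}, we get $\mx{\cS[\Delta]}\prec b\Psi^{3/2}\prec\Psi^{4/3}$.
\end{proof}

\subsection{Correlations between resolvent entries}\label{sec-corr}
In this subsection and the next, $\eta\ge K^{-1}n^{-1+\varepsilon}$ is given, $\Psi=\Psi(\eta)$, and all spectral parameters lie in $\bD_K\cap\{|\im z|\ge\eta\}$. For a second parameter $\tz$ we write $\tG,\tm,\widetilde\Delta$, and we put $\theta=m\tm$.

Let $\omega$ be a symmetric measure on this set, of total variation at most $K$. Let
\begin{equation}\label{g}
g(x)=\int\log(x-\tz)\,\omega(d\tz),\qquad L=L_n(g).
\end{equation}
Then $g$ is real and $\partial_kL=\int\Tr(A_k\tG)\,\omega(d\tz)$. By \eqref{derivs}, $\partial_k^aL\prec1$ for $a\ge1$, and if $k$ is not a square, then
\begin{equation}\label{dL}
\partial_kL\prec\Psi,\qquad \partial_k^2L=-r_k\int\tm^2\,d\omega+O_\prec(\Psi).
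\end{equation}

Let $F:\R\to\mathbb C$ be smooth, and suppose that it has an \emph{envelope} $F_*$, meaning that
\[
n^{-C}\le F_*\le n^{C},\qquad |F^{(j)}(s+t)|\le C_jF_*(s)\quad(j\ge0,\ s\in\R,\ |t|\le1).
\]
The derivatives of $F$ have the same envelope. We write $\cO(a)$ for a quantity bounded by $n^{o(1)}a\,\E[F_*(L)]$, uniformly in $\omega$, the spectral parameters and the indices.

From now on we take $j_0=3$ in \eqref{ibp}. Replacing $w_k$ by $tw_k$ changes $L$ by $O_\prec(n^{-1/2})$, so each value of $k$ contributes $\cO(n^{-5/2})$ to the remainder.

For distinct $x,u,y,v\in[n]$, and with $\lambda=\lambda(x,y)\le1/2$, define
\[
\mathcal B(x,u;y,v)=\frac{\theta^2}n\indi_{xu=yv},\qquad
\cK(x,u;y,v)=\frac{\theta^2}n\cdot\frac{\theta\lambda\indi_{xv=yu}+\theta^2\lambda^2\indi_{xu=yv}}{1-\theta^2\lambda^2}.
\]
A superscript $\sharp$ denotes the exchange of the last two arguments. Put $T_0=\mathcal B+\cK+\cK^\sharp$.

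\begin{lemma}\label{lem-four}
If $x\ne u$, then $\E[G_{xu}F(L)]=\cO(\Psi^{4/3})$. If $x,u,y,v$ are distinct, then
\[
\E[G_{xu}\tG_{yv}F(L)]=T_0(x,u;y,v)\,\E[F(L)]+\cO(\Psi^{7/3}).
\]
\end{lemma}

\begin{proof}
By \eqref{dyson} and Proposition~\ref{prop-local},
\begin{equation}\label{GPi}
G_{xu}=-m\Pi_{xu}+O_\prec(\Psi^{4/3}).
\end{equation}
Every power of $A_{xs}$ is diagonal or equal to $A_{xs}$. As $x\ne u$, formula \eqref{derivs} gives $\partial_{xs}^aG_{su}\prec\Psi$ for all $a\ge0$ unless $s=u$. Moreover $xs$ is a square for at most $\sqrt n$ values of $s$, so by \eqref{dL}
\begin{equation}\label{onF}
\frac1n\sum_s|G_{su}\,\partial_{xs}F(L)|\prec\Psi^2F_*(L).
\end{equation}
Hence \eqref{ibp} gives $\E[\Pi_{xu}F(L)]=\cO(\Psi^2)$, and the first assertion follows.

Let $T(x,u;y,v)$ be the expectation in the second assertion. Use \eqref{GPi}, and then \eqref{ibp} with $\Xi=\tG_{yv}F(L)$. We have $\partial^a_{xs}\tG_{yv}\prec\Psi$ for all $a\ge0$ unless $xs=yv$. So the terms of order $2$ and $3$ are $\cO(n^{-1/2}(\Psi^2+n^{-1}))=\cO(\Psi^3)$, as is the remainder. By \eqref{onF}, the part of the first term in which $F(L)$ is differentiated is also $\cO(\Psi^3)$. This leaves
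\[
T(x,u;y,v)=\frac mn\sum_s\E\big[G_{su}(\tG A_{xs}\tG)_{yv}F(L)\big]+\cO(\Psi^{7/3}).
\]
Now insert
\[
(\tG A_{xs}\tG)_{yv}=\tm^2\indi_{xs=yv}+\tm\sum_{q:\,yq=xs}\widetilde\Delta_{qv}+\tm\sum_{q:\,vq=xs}\widetilde\Delta_{qy}+O_\prec(\Psi^2).
\]
In both sums $q\ne s$, since $x\notin\{y,v\}$. Each sum therefore produces at most four pairs $(s,q)$ for which the four indices are not distinct, and these contribute $\cO(\Psi/n)$. We arrive at the closed system
\begin{equation}\label{system}
T=\mathcal B\,\E[F(L)]+\cL T+(\cL T)^\sharp+\cO(\Psi^{7/3}),
\end{equation}
where
\[
(\cL T)(x,u;y,v)=\frac\theta n\sum_{\substack{s,q\in[n]\setminus\{u,v\}\\ xs=yq}}T(s,u;q,v).
\]

We check that $T_0$ nearly solves this system. The last sum has $n\lambda+O(1)$ terms, where $\lambda=\lambda(x,y)$. In each of them $s/q=y/x$, so that $\lambda(s,q)=\lambda$, $\indi_{su=qv}=\indi_{xv=yu}$ and $\indi_{sv=qu}=\indi_{xu=yv}$. Consequently
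\[
\cL(\mathcal B+\cK)=\theta\lambda\cdot\frac{\theta^2}n\cdot\frac{\indi_{xv=yu}+\theta\lambda\indi_{xu=yv}}{1-\theta^2\lambda^2}+O(n^{-2})=\cK+O(n^{-2}).
\]
Also $|\cK^\sharp(s,u;q,v)|\le2\lambda(s,v)/n$, so $\cL\cK^\sharp=O(r_*n^{-2})$ by \eqref{lambda}. Thus $\cL T_0=\cK+O(r_*n^{-2})$. By \eqref{system}, the difference $U=T-T_0\E[F(L)]$ satisfies
\[
|U(x,u;y,v)|\le\big(\lambda(x,y)+\lambda(x,v)\big)\max|U|+\cO(\Psi^{7/3}).
\]

Take the maximum over all distinct quadruples and over both orders of $z,\tz$. Both $T$ and $T_0$ are invariant under $x\leftrightarrow u$, under $y\leftrightarrow v$, and under $(x,u,z)\leftrightarrow(y,v,\tz)$. For $T_0$ this uses that $\lambda(x,y)=\lambda(u,v)$ on the support of $\cK$. So the maximum is attained at a quadruple whose largest element is $x$. Then $x/y$ and $x/v$ are distinct rationals greater than $1$. Only one such rational has height $2$, so $\lambda(x,y)+\lambda(x,v)\le\frac12+\frac13<1$. Hence $\max|U|=\cO(\Psi^{7/3})$.
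\end{proof}

\subsection{Approximate Gaussian integration by parts}

\begin{proposition}\label{prop-stein}
In the setting of \S\ref{sec-corr},
\[
\E[L_n(R_z)F(L)]=\M(R_z)\,\E[F(L)]+\V_n(R_z,g)\,\E[F'(L)]+\cO\big(|m|\,b\,n\Psi^{7/3}\big).
\]
\end{proposition}

\begin{proof}
We have $L_n(R_z)=\Tr\Delta$, and the trace of \eqref{dyson} reads
\begin{equation}\label{loop}
\Tr\Delta=\frac m{1-m^2}\big(\Tr(\cS[\Delta]\Delta)-\Tr\Pi\big).
\end{equation}
We evaluate both terms against $F=F(L)$ with error $\cO(n\Psi^{7/3})$. By \eqref{sizes}, errors of size $\Psi$ or $\sqrt n\,\Psi^{4/3}$ are within this tolerance.

We shall need
\begin{equation}\label{GG}
\av{G\tG}=\frac\theta{1-\theta}+O_\prec(n\Psi^{10/3}).
\end{equation}
Indeed, $\av{G\tG}$ and $\theta/(1-\theta)$ are the divided differences at $z,\tz$ of $\av G$ and of $m$. Also $\av\Delta=\cS[\Delta]_{11}\prec\Psi^{4/3}$. Put $\eta'=\min\{\eta,1\}$, so that $1/\eta'\le n\Psi^2$. If $|z-\tz|\ge\eta'/4$, then \eqref{GG} is immediate. Otherwise use Cauchy's estimate on the disc of radius $\eta'/2$ about $z$, which lies in $\bD_{2K}$.

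\medskip\noindent\emph{The quadratic term.} We have $\Tr(\cS[\Delta]\Delta)=n^{-1}\sum_{\cQ}\Delta_{xy}\Delta_{uv}$. The solutions with $(y,v)=(x,u)$ give $n\av\Delta^2\prec n\Psi^{8/3}$. Those with $(y,v)=(u,x)$ give $\av{\Delta^2}$, which by \eqref{GG} equals $m^4/(1-m^2)$ within the tolerance. The overlap of these two families and the remaining solutions outside $\cQ^*$ give $O_\prec(\Psi^2)$.

On $\cQ^*$ we apply Lemma~\ref{lem-four} with $\tz=z$. In view of \eqref{three},
\[
T_0(x,y;u,v)=\frac1n\sum_{j\ge1\text{ odd}}m^{2(j+2)}\lambda(x,v)^j .
\]
Lemma~\ref{lem-quad} now yields
\begin{equation}\label{quadterm}
\E[\Tr(\cS[\Delta]\Delta)F]=\Big(\sum_{j\ge2}m^{2j}+\sum_{j\ge3\text{ odd}}(\tau(j)-1)m^{2j}\Big)\E[F]+\cO(n\Psi^{7/3}).
\end{equation}

It remains to expand $\E[\Tr(\Pi) F]$ by \eqref{ibp}. The remainder is $\cO(n^{-1/2})$.

\medskip\noindent\emph{Order $1$.} This term equals
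\[
\int\E\Big[F'\cdot\frac1n\sum_{\cQ}G_{xu}\tG_{yv}\Big]\,\omega(d\tz).
\]
The trivial solutions give $2\av{G\tG}-n^{-1}\sum_xG_{xx}\tG_{xx}$, which is $2\theta/(1-\theta)-\theta$ within the tolerance. Every other solution outside $\cQ^*$ involves an off-diagonal entry, and together they give $O_\prec(\Psi)$. On $\cQ^*$,
\[
T_0(x,u;y,v)=\frac{\theta^2}n\Big(1+\sum_{j\ge2\text{ even}}\theta^j\big(\lambda(x,y)^j+\lambda(x,v)^j\big)\Big).
\]
By Lemmas~\ref{lem-four} and~\ref{lem-quad}, these solutions contribute $(\cE_n-2)\theta^2+2\sum_{j\ge4\text{ even}}(\tau(j)-1)\theta^j$ times $\E[F']$. The term of order $1$ is therefore
\begin{equation}\label{order1}
\E[F']\int\Big(\theta+\cE_n\theta^2+\sum_{j\ge3}\frac{v_j}j\theta^j\Big)\omega(d\tz)+\cO(n\Psi^{7/3}).
\end{equation}

\medskip\noindent\emph{Order $2$.} The $n$ squares $k$ contribute $\cO(n^{-1/2})$ to the terms of order $2$ and $3$, so let $k$ be a non-square. Put $a_j=\partial_k^j\Tr(A_kG)$. Since $A_k^3=A_k$ and $\Tr A_k=0$,
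\begin{align*}
a_0&\prec\Psi,& a_1&=-m^2r_k+O_\prec(\Psi),\\
a_2&=6m^2a_0+O_\prec(\Psi^2),& a_3&=-6m^4r_k+O_\prec(\Psi).
\end{align*}
Together with \eqref{dL}, this gives
\[
\partial_k^2(a_0F)=6m^2a_0F-2m^2r_kF'\,\partial_kL-r_k\Big(\int\tm^2d\omega\Big)a_0F'+O_\prec(\Psi^2F_*(L)).
\]
Both $a_0$ and $\partial_kL$ are deterministic combinations of off-diagonal resolvent entries, of total weight $n^{o(1)}$. By the first part of Lemma~\ref{lem-four}, the expectation is $\cO(\Psi^{4/3})$. So the term of order $2$ is $\cO(\sqrt n\,\Psi^{4/3})$.

\medskip\noindent\emph{Order $3$.} For non-square $k$, the same estimates give
\[
\partial_k^3(a_0F)=-6m^4r_kF+3r_k^2F'\int\theta^2d\omega+O_\prec(\Psi F_*(L)).
\]
Since $\sum_kr_k=n^2$ and $\sum_kr_k^2=n^2\cE_n$, the term of order $3$ is
\begin{equation}\label{order3}
-\kappa_4m^4\,\E[F]+\frac{\kappa_4}2\cE_n\,\E[F']\int\theta^2d\omega+\cO(\Psi).
\end{equation}

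Now $(1+\kappa_4/2)\cE_n=v_2/2$ and $1+\kappa_4=\mu_4$. Substituting \eqref{quadterm}--\eqref{order3} in \eqref{loop}, we obtain
\[
\E[\Tr(\Delta) F]=\frac m{1-m^2}\Big(\E[F]\sum_{j\ge1}\mu_jm^j-\E[F']\int\sum_{j\ge1}\frac{v_j}j\theta^j\,d\omega+\cO(n\Psi^{7/3})\Big).
\]
By \eqref{cheb} and \eqref{sizes}, this is the assertion.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-clt}]
Take $\varepsilon=1/2$, so $b=n^{1/100}$, and take $\eta=1/b$. Represent $f$ and $f'$ by \eqref{HS} with $N$ large, and restrict the two measures to $|\im z|\ge\eta$. They are then supported in $\bD_K$ for a fixed $K$. The first gives a combination $f_1$ of functions $R_z$. The second gives a function $g$ as in \eqref{g}. We have $\|f-f_1\|_{C^2}+\|f'-g'\|_{C^1}=O(n^{-3})$.

For any Lipschitz function $h$,
\begin{equation}\label{lip}
|L_n(h)|\le\|h'\|_\infty\big(\sqrt{n\Tr W^2}+2n\big).
\end{equation}
So $L_n(f)$, $L_n(f_1)$ and $L_n(g)$ differ by $O(n^{-2})$ in $L^1$, while $|L_n(f)|\le Cn$. The $j$th Chebyshev coefficients of the three functions differ by $O(n^{-3}j^{-2})$.

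Apply Proposition~\ref{prop-stein} with $F(t)=e^{\ii st}$ and $F_*=1$, and integrate over $z$. Here $b\,n\Psi^{7/3}=b^{9/2}n^{-1/6}\le n^{-0.12}$. Hence $\phi(s)=\E[e^{\ii sL_n(f)}]$ satisfies
\[
\phi'(s)=\big(\ii\M(f)-s\V_n(f)\big)\phi(s)+O(n^{-1/10}),\qquad\phi(0)=1 .
\]
Since $\V_n(f)\ge0$, integration gives \eqref{charfun}. Parts (i) and (ii) follow from Lemma~\ref{lem-quad} and L\'evy's continuity theorem.
\end{proof}

\subsection{Exponential moments}
Let $\mathbf B=\{z:|\re z|\le2-1/K,\ n^{-1+\varepsilon}\le|\im z|\le1\}$.

\begin{proposition}\label{prop-exp}
Fix $\varepsilon$ and $K$. There are events $\cG_n$ with $\PP[\cG_n]\to1$ such that
\[
\E\big[e^{L_n(g)}\indi_{\cG_n}\big]=(1+o(1))\exp\big(\M(g)+\tfrac12\V_n(g)\big),
\]
uniformly over the functions \eqref{g} with $\omega$ symmetric, supported in $\mathbf B$, and of total variation at most $K$.
\end{proposition}

\begin{proof}
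We move $\omega$ away from the real axis. For $0\le t\le n^2$ put
\[
z_t=z+\ii t\operatorname{sgn}(\im z),\qquad g_t=\int\log(\cdot-z_t)\,\omega(dz),\qquad \eta_t=n^{-1+\varepsilon}+t .
\]
In this proof write $\Lambda_t=L_n(g_t)$, $M_t=\M(g_t)$ and $V_t=\V_n(g_t)$. The points $z_t$ lie in $\bD_K\cap\{|\im z|\ge\eta_t\}$, and $\dot g_t=-\ii\int\operatorname{sgn}(\im z)R_{z_t}\,\omega(dz)$. Proposition~\ref{prop-stein}, applied to $F'$, gives
\begin{equation}\label{flow}
\frac d{dt}\E[F(\Lambda_t)]=\dot M_t\,\E[F'(\Lambda_t)]+\tfrac12\dot V_t\,\E[F''(\Lambda_t)]+\epsilon_t\,\E[F_*(\Lambda_t)],
\end{equation}
where
\[
\int_0^{n^2}|\epsilon_t|\,dt\le n^{o(1)}\int_0^{n^2}\frac{b\,n\Psi(\eta_t)^{7/3}}{\max\{1,\eta_t\}}\,dt\le n^{o(1)}b^{10/3}n^{-\varepsilon/6}=n^{-\varepsilon/10+o(1)} .
\]
By \eqref{m-bounds} and \eqref{cheb}, $|\dot M_t|+|\dot V_t|$ is $O(\log n+1/\eta_t)$ for $t\le1$ and $O(t^{-2}\log n)$ for $t\ge1$. Its integral is therefore $O(\log n)$. At $t=n^2$ we have $M_t,V_t=o(1)$, and $\Lambda_t\prec n^{-1}$ by \eqref{lip}.

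Fix $A\ge1$. Let $\chi$ be smooth and nondecreasing, with $\chi(s)=s$ for $|s|\le A\log n$ and $\chi'(s)=0$ for $|s|\ge A\log n+1$. We choose it so that each derivative is bounded independently of $A$ and $n$. For $|a|\le3$, the function $F=e^{a\chi}$ is its own envelope, and $|F'|+|F''|\le CF$. Integrating \eqref{flow} back from $t=n^2$ gives, for large $n$ and all $t$,
\begin{equation}\label{crude}
n^{-C_0}\le\E[e^{a\chi(\Lambda_t)}]\le n^{C_0},
\end{equation}
where $C_0\ge1$ does not depend on $A$. Taking $a=\pm3$, we get for $A\ge C_0+1$
\begin{equation}\label{tail}
\PP[|\Lambda_t|>A\log n]\le n^{-2A}.
\end{equation}
Now take $a=1$. Outside the event in \eqref{tail} we have $F''=F'=F$ at $\Lambda_t$. That event contributes $O(n^{-A})=O(n^{-1}\E[F(\Lambda_t)])$ to each expectation. So \eqref{flow} integrates to
\begin{equation}\label{trunc}
\E[e^{\chi(L_n(g))}]=(1+o(1))\exp(M_0+\tfrac12V_0).
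\end{equation}

Let $A_1=3C_0+3$, and let $\cG_n$ be the event that $|L_n(\log(\cdot-z))|\le3A_1\log n$ for all $z\in\mathbf B$. The $z$-derivative of this quantity is at most $2n^2$ in modulus. Applying \eqref{tail} with $t=0$ to its real and imaginary parts on a net of mesh $n^{-2}$, we find $\PP[\cG_n^c]=O(n^{4-2A_1})$.

Finally choose $A=3KA_1$, so that $\chi(L_n(g))=L_n(g)$ on $\cG_n$. By the Cauchy--Schwarz inequality and \eqref{crude}, the contribution of $\cG_n^c$ to \eqref{trunc} is $O(n^{C_0/2+2-A_1})=o(n^{-C_0})$. This is negligible by the lower bound in \eqref{crude}.
\end{proof}

\subsection{The counting function}
We smooth $D_n$ with the probability density
\[
k_\eta(x)=\frac1\pi\Big(\frac{2\eta}{x^2+\eta^2}-\frac{2\eta}{x^2+4\eta^2}\Big)=\frac{6\eta^3}{\pi(x^2+\eta^2)(x^2+4\eta^2)} .
\]
It has mass $O(\eta^3)$ outside any fixed neighborhood of $0$. Put $Y_\eta=\pi\,k_\eta*D_n$. With $f_z=-\im\log(\cdot-z)$,
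\[
Y_\eta(E)=L_n(2f_{E+\ii\eta}-f_{E+2\ii\eta}).
\]
So Proposition~\ref{prop-exp} applies to bounded linear combinations of these variables, for $E$ in a compact subset of $(-2,2)$ and $n^{-1+\varepsilon}\le\eta\le1/2$. When we apply $\M$ or $\V_n$ to such a combination, we mean its test function.

Fix a compact interval $J'$ of positive length in the interior of $J$.

\begin{lemma}\label{lem-cov}
Let $E,\tE\in J'$, $d=|E-\tE|$ and $0<\eta,\widetilde\eta\le1/2$. Then $\M(Y_\eta(E))=M(E)+O(\eta)$ for a bounded function $M$, and
\[
\V_n(Y_\eta(E),Y_{\widetilde\eta}(\tE))=\log\frac1{d+\eta+\widetilde\eta}+B_n(E,\tE)+O\Big(\frac{\eta+\widetilde\eta}{d+\eta+\widetilde\eta}+(\eta+\widetilde\eta)\log n\Big).
\]
Here $B_n$ does not depend on $\eta,\widetilde\eta$, and
\[
B_n(E,\tE)=3\Var(X^2)\,E\rho(E)\,\tE\rho(\tE)\log n+O(1).
\]
\end{lemma}

\begin{proof}
The function $m$ extends smoothly to $J'+\ii[0,1]$, with $\im m\ge c>0$. By \eqref{cheb}, $c_j(f_z)=\im((-m)^j)/j$. Note that $\tau(j)-1=O(2^{-j})$. So $\M(f_z)$ is the sum of $-\frac12\im\log(1-m^2)$ and a smooth function, which gives the first claim.

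Next, since $1-m\overline{\tm}=m\overline{\tm}\,(z-\overline{\tz})/(m-\overline{\tm})$,
\[
\sum_{j\ge1}\frac2j\im(m^j)\im(\tm^j)=\log\Big|\frac{1-m\tm}{1-m\overline{\tm}}\Big|
=\log\frac1{|z-\overline{\tz}|}+\log\Big|\frac{(1-m\tm)(m-\overline{\tm})}{m\tm}\Big| .
\]
The last term is smooth on $(J'+\ii[0,1])^2$, and $v_j-2j$ decays exponentially for $j\ge3$. Hence
\[
\V_n(f_z,f_{\tz})=\log\frac1{|z-\overline{\tz}|}+\frac{v_2}4\im(m^2)\im(\tm^2)+\Theta(z,\tz),
\]
with $\Theta$ smooth and independent of $n$. Let $B_n$ be the value of the last two terms at $(E,\tE)$. The lemma follows because the coefficients $2$ and $-1$ sum to $1$, $\im(m(E)^2)=-\pi E\rho(E)$, and $v_2=12\pi^{-2}\Var(X^2)\log n+O(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-var}]
Let $\eta=n^{-\alpha}$ with $2/3<\alpha<1$, and let $E\in J'$. Condition on $\cG_n$. By Proposition~\ref{prop-exp} and Lemma~\ref{lem-cov}, the moment generating function of $Y_\eta(E)/\sqrt{\log n}$ converges on $[-1,1]$ to that of the centered Gaussian of variance
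\[
\sigma_\alpha^2(E)=\alpha+3\Var(X^2)E^2\rho(E)^2 .
\]
So the conditional variances converge to $\sigma_\alpha^2(E)$. Since $\Var(Y)\ge\PP[\cG_n]\Var(Y\mid\cG_n)$ for any $Y$, we get $\liminf_n\Var(Y_\eta(E))/\log n\ge\sigma_\alpha^2(E)$.

By Jensen's inequality and $|D_n|\le n$,
\[
\Var(Y_\eta(E))\le\pi^2\int_Jk_\eta(E-y)\Var(D_n(y))\,dy+O(n^2\eta^3).
\]
Integrating over $J'$ and using Fatou's lemma, we obtain
\[
\liminf_{n\to\infty}\frac{\pi^2}{\log n}\int_J\Var(D_n(y))\,dy\ge\int_{J'}\sigma_\alpha^2(E)\,dE .
\]
Now let $\alpha\to1$ and let $J'$ exhaust the interior of $J$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-kol}]
Fix an integer $N\ge1$. For $0\le i\le N$ put
\[
\ell=\frac{\log n}{N+4},\qquad \eta_i=e^{-(i+3)\ell},\qquad S_i(E)=Y_{\eta_i}(E)-Y_{\eta_0}(E).
\]
We use Proposition~\ref{prop-exp} with $\varepsilon=1/(N+4)$ and $K$ large. Let $E,\tE\in J'$ and $d=|E-\tE|$. By Lemma~\ref{lem-cov}, $\M(S_i(E))=o(1)$ and
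\begin{align}
\V_n(S_N(E),Y_{\eta_i}(E))&=i\ell+O(1),\label{cov1}\\
\V_n(S_i(E),S_j(\tE))&=\log\frac{d+\eta_0}{d+\eta_i+\eta_j}+O(1).\label{cov2}
\end{align}
The term $B_n$ cancels in both formulas. The same lemma shows that the left side of \eqref{cov2} is $o(1)$ if $d\ge\sqrt{\eta_0}$. Define
\begin{gather*}
\cM(E)=\exp\big(\sqrt2S_N(E)-\V_n(S_N(E))\big)\indi_{\cG_n},\\
\cT(E)=\big\{|Y_{\eta_i}(E)-\sqrt2\,i\ell|\le\ell/4\ \text{ for }0\le i\le N\big\},\qquad
Z=\int_{J'}\cM(E)\indi_{\cT(E)}\,dE .
\end{gather*}

\noindent\emph{First moment.} Proposition~\ref{prop-exp} gives $\E[\cM(E)]=1+o(1)$. With \eqref{cov1} it also gives, for $|s|\le1$,
\[
\E\big[\cM(E)\exp\big(s(Y_{\eta_i}(E)-\sqrt2\,i\ell)\big)\big]\le C\exp(Cs^2\log n).
\]
Apply Markov's inequality with a small fixed $s$ of each sign. We get $\E[\cM(E)\indi_{\cT(E)^c}]\to0$ uniformly in $E$. Hence $\E[Z]\to|J'|$.

\medskip\noindent\emph{Second moment.} We have
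\[
\E[\cM(E)\cM(\tE)]=(1+o(1))\exp\big(2\V_n(S_N(E),S_N(\tE))\big).
\]
So the pairs with $d\ge\sqrt{\eta_0}$ contribute at most $|J'|^2+o(1)$ to $\E[Z^2]$. The pairs with $\eta_0<d<\sqrt{\eta_0}$ contribute $O(\sqrt{\eta_0})$.

If $d\le\eta_0$, let $i\le N$ be the largest index with $d\le\eta_i$. By \eqref{cov2},
\[
\V_n(S_N(E),S_N(\tE))\le(i+1)\ell+O(1),
\]
while the pairing of $S_i(\tE)$ with each of $S_N(E)$, $S_N(\tE)$ and $S_i(\tE)$ under $\V_n$ is $i\ell+O(1)$. Proposition~\ref{prop-exp} gives
\[
\E\big[\cM(E)\cM(\tE)e^{-\sqrt2S_i(\tE)}\big]\le C\exp\big((2(i+1)-4i+i)\ell\big)=Ce^{(2-i)\ell}.
\]
On $\cT(\tE)$ we have $\sqrt2S_i(\tE)\le(2i+1/\sqrt2)\ell$. Therefore
\[
\E\big[\cM(E)\cM(\tE)\indi_{\cT(\tE)}\big]\le Ce^{(i+2+1/\sqrt2)\ell}.
\]
The pairs with a given $i$ have area $O(e^{-(i+3)\ell})$, so they contribute $o(1)$. Thus $\E[Z^2]\le|J'|^2+o(1)$, and
\[
\PP[Z>0]\ge\frac{\E[Z]^2}{\E[Z^2]}\to1 .
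\]

If $Z>0$, then $Y_{\eta_N}(E)\ge(\sqrt2N-1/4)\ell$ for some $E\in J'$. The part of the convolution defining $Y_{\eta_N}(E)$ that comes from outside $J$ is $O(n\eta_N^3)=o(1)$. Hence, with probability tending to $1$,
\[
\sup_JD_n\ge\frac{\sqrt2N-1/4}{\pi(N+4)}\log n-o(1).
\]
Choosing $N$ large completes the proof.
\end{proof}

\section{Examples for some specific distributions}

\begin{example*}[Gaussian entries]
Here $\Var(X^2)=2$. The integrand in Theorem~\ref{thm-var} is largest at $E=\pm\sqrt2$, where it equals $1+6/\pi^2$. Since $\int_{-2}^2E^2\rho(E)^2dE=32/(15\pi^2)$,
\[
\liminf_{n\to\infty}\frac1{\log n}\,\E\Big[\int_{-2}^2D_n(E)^2\,dE\Big]\ge\frac4{\pi^2}\Big(1+\frac{16}{5\pi^2}\Big).
\]
This is about $1.32$ times the value obtained by integrating the Wigner constant $\pi^{-2}$ over $[-2,2]$.
\end{example*}

\begin{example*}[Random signs]
If $X=\pm1$, then $v_2=0$, and $L_n(f)$ is tight for every $f\in C_c^\infty(\R)$. The arithmetic is still visible in the limit. Let $f(x)=x^4$ on $[-2,2]$, so that $c_2(f)=4$, $c_4(f)=1$ and $c_j(f)=0$ for the other $j\ge1$. Then $L_n(f)$ converges in law to the Gaussian of mean $-1$ and variance
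\[
\frac{16\,\zeta(3)}{\zeta(4)}-8\approx9.77,
\]
whereas symmetric matrices of independent signs give variance $8$.
\end{example*}

\end{document}
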